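# A Sharp Hölder Threshold for Convergence to the Gibbs Law in the Diffusion Model of SGD with Varying Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run behavior of stochastic gradient descent (SGD) is often read off from a Gibbs law. Dai and Zhu (2018) support this practice by showing that the diffusion model of SGD approaches the Gibbs law whenever the ratio of learning rate to batch size has a positive limit. Their argument uses two derivatives of the loss. We determine exactly how much regularity is needed. On the torus, in every dimension, the conclusion holds for all losses that are Hölder continuous with exponent $1/3$. It fails for every modulus of continuity that is not $O(r^{1/3})$. For a generic loss with such a modulus, a schedule that converges as fast as we like can drive the model to any prescribed distribution. We also construct a smooth, bounded perturbation of a quadratic loss on $\mathbb R^d$ for which a convergent schedule sends the model to infinity.

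## 1 Introduction

Neural networks are trained by SGD with a learning rate and a batch size that change during the run. Experiments suggest that these choices affect the sharpness of the minimum that is found (Keskar et al., 2017). A common explanation replaces SGD by a Langevin diffusion and studies its Gibbs law, which gives more mass to the flatter of two equally deep wells (Jastrzębski et al., 2017). This explanation applies only if the diffusion still approaches the Gibbs law when its temperature varies.

Dai and Zhu (2018, Theorem 2.4) address this point. They allow any schedule that converges, however quickly it oscillates. Their rate involves only the Poincaré constant, which barely changes under a uniformly small perturbation of the loss. However, the rate applies only after the schedule has entered a window around its limit, and the width of that window depends on the gradient and Laplacian of the loss (their Appendix F). For a loss with fine-scale structure, as in Kong and Tao (2020), the window becomes very narrow. We ask how far this dependence on smoothness can be removed.

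Our contributions are the following.

- We prove convergence to the Gibbs law with a window and constants that depend on the loss only through its $1/3$-Hölder constant.
- We show that no weaker modulus of continuity suffices. Beyond the threshold, a generic loss admits every probability law as a limit, under schedules that approach a constant arbitrarily fast.
- We show that on $\mathbb R^d$ the assumptions of Dai and Zhu on derivatives cannot be replaced by the Poincaré inequality, even for smooth losses.

## 2 Main results

Let $L$ be the loss, $\gamma(t)$ the learning rate, $M(t)$ the batch size and $\beta I$ the gradient covariance. The diffusion model of SGD is
$$
dW=-\nabla L(W)\,dt+\sqrt{2/\eta(t)}\,dB,\qquad \eta(t)=\frac{2M(t)}{\gamma(t)\beta}.\tag{2.1}
$$
A *schedule* is a positive step function $\eta$ with finitely many jumps on each bounded interval. It is *convergent* if $\eta(t)\to\eta_\infty\in(0,\infty)$. We write $p(t)$ for the density of $W(t)$ and $p_\infty\propto e^{-\eta_\infty L}$ for the Gibbs density. Let $C_P$ be the best constant in the Poincaré inequality $\int|\nabla f|^2p_\infty\ge C_P\operatorname{Var}_{p_\infty}f$.

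Unless stated otherwise, the parameter lies in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $d\ge1$. We write $\mathcal W$ for the Wasserstein-1 distance and $\|\cdot\|$ for the $L^2$ norm.

### 2.1 The diffusion model for a continuous loss

Equation (2.1) has a canonical meaning even when $L$ is not differentiable.

**Lemma 2.1.** *Fix a schedule $\eta$. The transition kernels $P^{L,\eta}_{s,t}$ of (2.1) extend uniquely from smooth to continuous losses in such a way that, whenever $L_n\to L$ uniformly,*
$$
\sup_{w}\ \sup_{0\le s\le t\le T}\mathcal W\big(P^{L_n,\eta}_{s,t}(w,\cdot),P^{L,\eta}_{s,t}(w,\cdot)\big)\to0\quad\text{for every }T.
$$
*For every initial law and every $t>0$, the density $p(t)$ exists and belongs to $L^2$.*

This lemma is standard in substance, and we include a proof in Appendix A.

It is convenient to use the clock $\int_0^t dr/\eta(r)$ and to replace $(L,\eta)$ by $(\eta_\infty L,\eta/\eta_\infty)$. This gives the *normalized model*
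$$
dW=-\eta(t)\nabla L(W)\,dt+\sqrt2\,dB,\qquad \partial_tp=\Delta p+\eta(t)\operatorname{div}(p\nabla L),\qquad\eta_\infty=1.\tag{2.2}
$$
The theorems below refer to (2.1). Lemma 2.3 and all proofs use (2.2).

### 2.2 Convergence at the exponent 1/3

Let $h(t)=(p(t)-p_\infty)/\sqrt{p_\infty}$.

**Theorem 2.2.** *Suppose $|L(x)-L(y)|\le K|x-y|^{1/3}$. Let $\theta\in(0,1)$ and $c=\theta C_P/\eta_\infty$. There are $\delta_0,C>0$, depending only on $d,K,\eta_\infty,\theta$, with the following property. If $T>0$ and $|\eta(t)-\eta_\infty|\le\delta_0$ for all $t\ge T$, then*
$$
\|h(t)\|\le Ce^{-c(t-T)}\|h(T)\|+C\sup_{T\le s\le t}e^{-c(t-s)}|\eta(s)-\eta_\infty|,\qquad t\ge T.
$$
*In particular, $p(t)\to p_\infty$ in $L^2$ for every convergent schedule and every initial law.*

The proof is in Appendix B. We make two remarks.

*First*, the bound does not involve the number of jumps of the schedule or its total variation. For a smooth loss, it involves no derivatives.

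*Second*, the last term does not appear in the bound displayed by Dai and Zhu, but it cannot be dropped. If $L$ is nonconstant and the schedule stays at $\eta_\infty+\delta$ for a long time, then $p$ approaches the Gibbs density for that value, and $\|h\|$ is of order $|\delta|$.

### 2.3 Arbitrary limits below the exponent 1/3

The obstruction is a ratchet effect: a fine ripple in the loss turns an oscillation of the schedule into a drift. Set
$$
V(y)=\cos y+\sin2y,\qquad g(\tau)=\operatorname{sign}\sin\tau,\qquad
\kappa=\frac{12}{\pi^2}\sum_{n\in2\mathbb Z+1}\frac{7+2n^2}{(1+n^2)^2(16+n^2)}>0.
$$
For a vector $a$, write $a^3=(a_1^3,\dots,a_d^3)$.

**Lemma 2.3.** *Let $L_0:\mathbb R^d\to\mathbb R$ be smooth with bounded derivatives of every order at least two. Let $a:\mathbb R^d\to\mathbb R^d$ be smooth. Assume that $L_0$ and $a$ are both periodic, or that $a$ has compact support. For $\delta\in[0,1/2]$ and $k\in\mathbb N$, let $W_k$ solve (2.2) with*
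$$
L_k(w)=L_0(w)+k^{-1/3}\sum_{i=1}^da_i(w)V(kw_i),\qquad \eta_k(t)=1+\delta g(k^2t).
$$
*With the same Brownian motion, let*
$$
dX=\big(-\nabla L_0-\kappa\delta^2a^3\big)(X)\,dt+\sqrt2\,dB.
$$
*If $W_k(0)\to X(0)$ in mean square, then $\mathbb E\sup_{t\le T}|W_k-X|^2\to0$ for every $T$. In the periodic case, the convergence is uniform over common starting points.*

The proof is in Appendix C. The calculation behind it explains the threshold. A ripple of wavelength $1/k$ and height $k^{-\alpha}$ produces a velocity of order $\delta^2k^{1-3\alpha}$. For $\alpha<1/3$, a fine enough ripple compensates for any smallness of $\delta$. At $\alpha=1/3$, each of infinitely many scales can contribute a velocity of the same order. Theorem 2.2 survives there because different scales respond to different frequencies of the schedule.

A *modulus* is an increasing, concave, continuous function $\omega$ with $\omega(0)=0$. Let $\mathcal C^\omega$ be the Banach space obtained by closing $C^\infty(\mathbb T^d)$ in the norm
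$$
\|L\|_\omega=\sup|L|+\sup_{x\ne y}\frac{|L(x)-L(y)|}{\omega(|x-y|)}.
$$

**Theorem 2.4.** *Suppose $\limsup_{r\to0}\omega(r)/r^{1/3}=\infty$, and fix $\eta_\infty>0$. Every loss in a dense $G_\delta$ subset of $\mathcal C^\omega$ has the following property. For each probability measure $\nu$ on $\mathbb T^d$ and each positive nonincreasing function $\rho$, there is a schedule with*
$$
|\eta(t)-\eta_\infty|\le\rho(t)\quad\text{for all }t\ge0
$$
*under which the law of $W(t)$ converges weakly to $\nu$ from every initial law.*

The proof is in Appendix D. Combining the two theorems gives a complete characterization.

**Corollary 2.5.** *Let $\omega$ be a modulus. The law of $W(t)$ converges to $p_\infty$ for every loss with $\|L\|_\omega<\infty$ and every convergent schedule if and only if $\omega(r)=O(r^{1/3})$ as $r\to0$.*

We add three remarks.

*First*, the preference for flat minima can be lost entirely. Start from a smooth loss with a flat and a sharp minimum. Theorem 2.4 provides an arbitrarily small perturbation, with nearly the same Gibbs density, for which $\nu$ can be the point mass at the original sharp minimum. It can equally be the point mass at a global maximum.

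*Second*, the threshold also limits estimates for smooth losses. If $\omega(r)\ne O(r^{1/3})$, the constants in Theorem 2.2 cannot be uniform over smooth losses with bounded $\|L\|_\omega$. Otherwise Lemma 2.1 would carry the estimate to the losses of Theorem 2.4.

*Third*, oscillation is essential. Let $\pi_\eta\propto e^{-\eta L}$ and $Q(t)=\int p(t)^2/\pi_{\eta(t)}$. Between jumps, $Q-1$ decays exponentially. A jump of size $\delta$ multiplies $Q$ by at most $e^{|\delta|\operatorname{osc}L}$. Hence a convergent schedule of finite total variation gives the Gibbs limit for every continuous loss.

### 2.4 A smooth example on $\mathbb R^d$

On $\mathbb R^d$, Dai and Zhu assume confinement (A.1) and two conditions on derivatives, (A.2) and (A.3). They use (A.2) to obtain the Poincaré inequality. The next example shows that confinement and the Poincaré inequality are not enough.

**Theorem 2.6.** *Let $\varepsilon\in(0,1)$, $\eta_\infty>0$, and let $\rho$ be positive and nonincreasing. There are $L\in C^\infty(\mathbb R^d)$ and a schedule such that*
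$$
\sup_w\big|L(w)-|w|^2/2\big|\le\varepsilon,\qquad|\eta(t)-\eta_\infty|\le\rho(t),
$$
*and the solution of (2.1) started at $0$ satisfies $\mathbb P(|W(t)|\to\infty\text{ as }t\to\infty)\ge1-\varepsilon$.*

The proof is in Appendix E. By the bounded perturbation principle (Holley and Stroock, 1987), the Gibbs laws of this loss satisfy the Poincaré and log-Sobolev inequalities at every temperature.

## 3 Related work

The closest result is the convergence theorem of Dai and Zhu (2018), which also appears in Dai and Zhu (2021). Later work on time-dependent Langevin dynamics includes Chehab et al. (2025) and Habring and Zach (2026). Those papers assume Lipschitz gradients. The convergence theorem of Habring and Zach treats monotone schedules, and their error bound involves the time derivative of the schedule.

Transport driven by an oscillating temperature is due to Reimann et al. (1996); see Reimann (2002) for a survey. Collet and Martínez (2007) study when the velocity is nonzero, and Perthame and Souganidis (2011) treat flashing ratchets by homogenization. The mechanism of Lemma 2.3, including the use of a two-harmonic potential and of cell problems, comes from this literature.

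Equation (2.2) is also an SDE with a distributional drift. Time-independent potentials can be handled by Dirichlet forms (Mathieu, 1994). For time-dependent potentials, Flandoli, Issoglio and Russo (2017) treat exponents above $1/2$. Delarue and Diel (2016) and Cannizzaro and Chouk (2018) reach exponents strictly above $1/3$, given additional second-order data. Kremp and Perkowski (2023) show that weak solutions can be nonunique without such data. Our results differ in two ways.

- In those theories, $1/3$ is where a second-order expansion ceases to suffice. Here it is an obstruction to the conclusion itself, for dynamics that remain well defined.
- Theorem 2.2 assumes no additional data and includes the endpoint, where the third-order term needs a cancellation in time.

Two further ideas are borrowed. We control high-order terms by differentiating with respect to a cutoff, following the flow-equation method of Duch (2021). The combination of fine oscillations with Baire category is modeled on De Lellis and Székelyhidi (2009).

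## 4 Conclusion

We have identified the moduli of continuity for which every convergent schedule brings the diffusion model of SGD to its Gibbs law. They are exactly those bounded by a multiple of $r^{1/3}$. For any other modulus and a generic loss, the limit of the schedule places no restriction on the limit of the process.

These results concern the diffusion model. Our examples switch at increasingly short intervals, so a discrete version would need a learning rate that tends to zero. Finding the corresponding condition for the SGD recursion is a natural next question. Another is how the threshold changes when the schedule has a prescribed Hölder regularity in time.

# Appendix

## A Proof of Lemma 2.1

By composing over the intervals on which $\eta$ is constant, it suffices to take $\eta\equiv1$. For bounded $f_0$ and $F$, consider the $H^1$ solution of
$$
e^{-L}u-\operatorname{div}(e^{-L}\nabla u)=f_0+\operatorname{div}F.
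$$
The energy estimate and the De Giorgi–Nash theorem (Gilbarg and Trudinger, 2001, Theorem 8.24) bound a Hölder norm of $u$ by $C(\|f_0\|_\infty+\|F\|_\infty)$. The exponent and $C$ depend only on $d$ and $\sup|L|$.

For continuous $f$, let $R^Lf$ be the solution with $f_0=e^{-L}f$ and $F=0$. For smooth $L$, this is the resolvent of the diffusion at $1$. If $L_n\to L$ uniformly, then $R^{L_n}f\to R^Lf$ in $H^1$, and hence uniformly by the Hölder bound.

The range of $R^L$ is dense in $C(\mathbb T^d)$. Indeed, a smooth $u$ solves the equation with $f_0=e^{-L}u$ and $F=-e^{-L}\nabla u$. Replacing $F$ by smooth uniform approximations gives elements of the range that converge uniformly to $u$.

The Trotter–Kato theorem (Engel and Nagel, 2000, Theorem III.4.9) states that if the resolvents of strongly continuous contraction semigroups converge strongly to an operator with dense range, then the semigroups converge strongly, locally uniformly in time, to the semigroup with that resolvent. Applied to smooth $L_n$, it constructs a Markov semigroup for $L$. Applied again to continuous $L_n$, it gives continuity in $L$. The $1$-Lipschitz functions vanishing at the origin form a compact set, so the convergence holds in $\mathcal W$.

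Finally, for smooth $L$, the estimate of Nash (1958) gives $\|p(t)\|\le C(1+t^{-d/4})$, with $C$ depending only on $d$ and $\sup|L|$. This bound passes to weak limits. ∎

## B Proof of Theorem 2.2

Until the last step, $L$ is smooth and $\eta:\mathbb R\to\mathbb C$ is any measurable function with $|\eta|\le2$. Constants implicit in $\lesssim$ depend only on $d$ and the Hölder constant $K$ of the normalized loss.

For $m\ge1$, define the dual norms
$$
\|f\|_{\pm,m}=\|(1-\Delta/m)^{\pm1/2}f\|.
$$
Write $\|A\|_m$ for the norm of an operator from $\|\cdot\|_{+,m}$ to $\|\cdot\|_{-,m}$. This operator norm is nondecreasing in $m$. For functions of time and space, the same symbols denote the norms taken in $L^2(\mathbb R\times\mathbb T^d)$.

### B.1 Resolvent estimates

Let $\xi$ denote multiplication by $\nabla L$. On the sector $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$, define $R(z)=(z-\Delta)^{-1}$ and the operator products
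$$
T_2(z)=\xi R(z)\operatorname{div}\xi,\qquad T_3(z_1,z_2)=\xi R(z_1)\operatorname{div}\xi R(z_2)\operatorname{div}\xi.
$$
For $z\in\Sigma$ and $r\ge0$, we have $z+r\in\Sigma$ and $|z+r|\ge(|z|+r)/3$.

**Lemma B.1.** *If $z\in\Sigma$ and $|z|\ge m/3$, then*
$$
\|\xi\|_m\lesssim m^{1/3},\qquad\|T_2(z)\|_m\lesssim m^{1/2}|z|^{-1/3},\qquad\|T_3(z,z)\|_m\lesssim1,\tag{B.1}
$$
$$
\|R(z)^2\operatorname{div}v\|_{+,m}\lesssim m^{-3/2}\|v\|_{-,m}.\tag{B.2}
$$

*Proof.* Estimate (B.2) follows from the Fourier symbol, since $|z+|q|^2|\gtrsim m+|q|^2$ for $q\in\mathbb Z^d$.

*The first and third bounds.* Write $L=\bar L+\ell$ with $\bar L=e^{\Delta/m}L$. Then $\|\ell\|_\infty\lesssim m^{-1/6}$ and $\|\nabla\bar L\|_\infty\lesssim m^{1/3}$. For $j=0,1,2$,
$$
\xi\ell^jf=\frac{\nabla(\ell^{j+1}f)}{j+1}+E_j,\qquad E_j=\ell^jf\nabla\bar L-\frac{\ell^{j+1}\nabla f}{j+1}.
$$
Since $\|\nabla u\|_{-,m}\le m^{1/2}\|u\|$, we obtain
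$$
\|E_j\|+\|\xi\ell^jf\|_{-,m}\lesssim m^{1/3-j/6}\|f\|_{+,m}.\tag{B.3}
$$
The case $j=0$ is the first bound.

For the third bound, monotonicity lets us take $m=3|z|$. Using $R\Delta=zR-1$, we have
$$
R\operatorname{div}(\xi\ell^jf)=-\frac{\ell^{j+1}f}{j+1}+f',\qquad f'=\frac{zR(\ell^{j+1}f)}{j+1}+R\operatorname{div}E_j.
$$
From $L^2$ to $\|\cdot\|_{+,m}$, the operators $zR$ and $R\operatorname{div}$ have norms $O(1)$ and $O(m^{-1/2})$. Hence $\|f'\|_{+,m}\lesssim m^{-(j+1)/6}\|f\|_{+,m}$. Applying this decomposition twice gives
$$
(R\operatorname{div}\xi)^2f=\sum_{j=0}^2\ell^jf_j,\qquad\|f_j\|_{+,m}\lesssim m^{-(2-j)/6}\|f\|_{+,m}.
$$
Now (B.3) gives the third bound.

*The second bound.* We have $R(z)=\int e^{-zu}e^{u\Delta}\,du$ along the ray $\arg u=-\frac12\arg z$. On this ray, $\operatorname{Re}(zu)\gtrsim|z||u|$ and $\operatorname{Re}u\gtrsim|u|$. The Gaussian kernel $\Gamma_u$ of $e^{u\Delta}$ on $\mathbb R^d$ is even and satisfies
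$$
\int|v|^r|\nabla^j\Gamma_u(v)|\,dv\lesssim|u|^{(r-j)/2},\qquad 0\le r\le2,\quad j\le3.
$$
Put $D(x,y)=\frac12(L(x)-L(y))^2$. Then $D\lesssim|x-y|^{2/3}$ and $\partial_{x_a}\partial_{y_b}D=-\partial_aL(x)\partial_bL(y)$. For smooth $\phi,f$ of unit $\|\cdot\|_{+,m}$ norm, integration by parts gives
$$
\int\phi\,\partial_aL\;e^{u\Delta}\operatorname{div}(f\nabla L)
=-\sum_b\iint D\,\partial_{x_a}\partial_{y_b}\big[\phi(x)f(y)\partial_b\Gamma_u(x-y)\big].
$$
The double integral is over $x\in\mathbb T^d$ and $x-y\in\mathbb R^d$.

The term in which both $\phi$ and $f$ are differentiated is $O(m|u|^{-1/6})$. The terms in which exactly one is differentiated are $O(m^{1/2}|u|^{-2/3})$. The remaining term has the antisymmetric kernel $D(x,y)\,\partial_a\Delta\Gamma_u(x-y)$. In that term we may therefore replace $\phi(x)f(y)$ by $\frac12[\phi(x)f(y)-\phi(y)f(x)]$. For fixed $x-y$, this function has $L^1$ norm at most $m^{1/2}|x-y|$. So the remaining term is also $O(m^{1/2}|u|^{-2/3})$.

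Integrating in $u$ gives
$$
\|T_2(z)\|_m\lesssim m|z|^{-5/6}+m^{1/2}|z|^{-1/3}\lesssim m^{1/2}|z|^{-1/3}.\qquad∎
$$

### B.2 The first three terms of the Duhamel series

On $\mathbb R\times\mathbb T^d$, set
$$
G_m=(m+\partial_t-\Delta)^{-1},\qquad F_n(m)=\eta\xi\,(G_m\operatorname{div}\eta\xi)^{n-1}.
$$
We claim that
$$
\|F_n(m)\|_m\lesssim m^{1/2-n/6},\qquad n=1,2,3.\tag{B.4}
$$
Multiplication by $\eta(t)$ commutes with spatial operators and is bounded in both norms. So the cases $n=1,2$ follow from (B.1) and Plancherel's theorem in time.

For $n=3$, one factor $\eta$ lies between the two resolvents. Let $J=(1-\Delta/m)^{-1/2}$ and define the operator between $L^2$ spaces
$$
\sigma(z_1,z_2)=J\,T_3(m+z_1,m+z_2)\,J,\qquad z_1,z_2\in\Sigma\cup\{0\}.
$$
It is holomorphic in each variable in the interior of $\Sigma$.

**Bounds on the symbol.** We have
$$
\partial_z\sigma(z,z_2)=-J\xi R(m+z)^2\operatorname{div}T_2(m+z_2)J.
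$$
For $|z|\le|z_2|$, apply Lemma B.1 with $\mu=m+|z|$ in place of $m$. This gives
$$
\|\partial_z\sigma(z,z_2)\|\lesssim\mu^{1/3}\mu^{-3/2}\mu^{1/2}|z_2|^{-1/3}\le|z|^{-2/3}|z_2|^{-1/3}.
$$
The same argument applies to the second variable. Integrating along rays gives
$$
\|\sigma(z_1,z_2)-\sigma(0,z_2)\|\lesssim\Big|\frac{z_1}{z_2}\Big|^{1/3},\qquad
\|\sigma(z_1,z_2)-\sigma(z_1,0)\|\lesssim\Big|\frac{z_2}{z_1}\Big|^{1/3},\tag{B.5}
$$
for $|z_1|\le|z_2|$ and $|z_2|\le|z_1|$ respectively. By (B.1), $\sigma(z,z)$ is bounded. Taking $z_1=z_2$ in (B.5) then bounds $\sigma(0,z)$ and $\sigma(z,0)$. Hence $\|\sigma\|\lesssim1$ everywhere, and (B.5) holds for all $z_1,z_2\in\Sigma$.

**Reduction to a bilinear estimate.** Take $f,v\in L^2(\mathbb R\times\mathbb T^d)$, with $v$ vector valued. By density, assume that their Fourier transforms in time have compact support away from $0$. After absorbing the two outer factors $\eta$, the form to be bounded is $\int\eta(t)\mathcal B(t)\,dt$, where
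$$
\mathcal B(t)=\frac1{4\pi^2}\iint e^{i(\tau_2-\tau_1)t}\big\langle\hat v(\tau_1),\sigma(i\tau_1,i\tau_2)\hat f(\tau_2)\big\rangle_{L^2(\mathbb T^d)}\,d\tau_1\,d\tau_2.
$$
It suffices to show that $\|\mathcal B\|_{L^1(\mathbb R)}\lesssim\|v\|\|f\|$.

Use a smooth, even, dyadic partition of unity in $\tau$. For $j\in\mathbb Z$, let $f_j$ denote the piece of $f$ with frequencies $2^{j-1}\le|\tau|\le2^{j+1}$. For the pair $(v_j,f_l)$, split the symbol as
$$
\sigma(i\tau_1,i\tau_2)=\mathbf 1_{j\le l-3}\,\sigma(0,i\tau_2)+\mathbf 1_{l\le j-3}\,\sigma(i\tau_1,0)+E_{jl}(\tau_1,\tau_2).\tag{B.6}
$$

**The first two parts.** We use the scalar paraproduct inequality of Coifman and Meyer (1978); see also Muscalu and Schlag (2013, Chapter 2):
$$
\Big\|\sum_{j\le l-3}\phi_j\psi_l\Big\|_{L^1(\mathbb R)}\le C\|\phi\|_{L^2(\mathbb R)}\|\psi\|_{L^2(\mathbb R)}.
$$
Expanding in an orthonormal basis and applying Cauchy–Schwarz extends it to inner products of Hilbert-valued functions.

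The first part of (B.6) contributes $\sum_{j\le l-3}\langle v_j,\tilde f_l\rangle$, where $\tilde f=\sigma(0,\partial_t)f$. Plancherel gives $\|\tilde f\|\lesssim\|f\|$, so this part has the required bound. For the second part, apply the adjoint multiplier to $v$ and argue in the same way.

**The remainder.** Apply Cauchy's estimates on the discs of radius $|\tau|/2$ centered at $i\tau$. By (B.5) and the boundedness of $\sigma$,
$$
\|\partial_{\tau_1}^a\partial_{\tau_2}^bE_{jl}\|\lesssim2^{-aj-bl}\,2^{-|j-l|/3},\qquad a,b\in\{0,1\},
$$
on each of the four frequency rectangles of the pair $(v_j,f_l)$.

On such a rectangle, the fundamental theorem of calculus expresses $E_{jl}$ as an integral of symbols $\mathbf 1_I(\tau_1)\mathbf 1_{I'}(\tau_2)A$. Here $I,I'$ are intervals, the operators $A$ do not depend on $(\tau_1,\tau_2)$, and the total integral of $\|A\|$ is $O(2^{-|j-l|/3})$. By Cauchy–Schwarz and Plancherel, each such symbol contributes at most $\|A\|\|v_j\|\|f_l\|$ to $\|\mathcal B\|_{L^1}$. The remainders therefore contribute at most
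$$
C\sum_{j,l}2^{-|j-l|/3}\|v_j\|\|f_l\|\lesssim\|v\|\|f\|.
$$
This proves (B.4).

### B.3 All higher terms

By (B.4), we can choose $A=A(d,K)\ge1$ such that
$$
\|F_n(m)\|_m\le\tfrac19A^nm^{1/2-n/6}\quad\text{for all }m\ge1\tag{B.7}
$$
when $n\le3$. We prove (B.7) for every $n$ by induction.

Since $\partial_\mu G_\mu=-G_\mu^2$,
$$
-\partial_\mu F_n(\mu)=\sum_{j=1}^{n-1}F_j(\mu)\,G_\mu^2\operatorname{div}F_{n-j}(\mu).
$$
The Fourier symbol shows that $G_\mu^2\operatorname{div}$ has norm at most $\frac12\mu^{-3/2}$ from $\|\cdot\|_{-,\mu}$ to $\|\cdot\|_{+,\mu}$. Since $L$ is smooth, $F_n(\mu)\to0$ in $L^2$ operator norm as $\mu\to\infty$ for $n\ge2$. Integrate over $\mu\ge m$ and use $\|\cdot\|_m\le\|\cdot\|_\mu$. For $n\ge4$, this gives
$$
\|F_n(m)\|_m\le\frac{(n-1)A^n}{162}\int_m^\infty\mu^{-1/2-n/6}\,d\mu
=\frac{n-1}{27(n-3)}A^nm^{1/2-n/6}.
$$
Since $(n-1)/(n-3)\le3$, the induction closes.

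### B.4 A bound on the solution operator

Let $p(t)=S^\eta_{s,t}p(s)$ be the mild solution of the equation in (2.2), with $p(s)\in L^2$. For smooth $L$, the $n$th term of its Duhamel series has norm at most $(C_L\|\eta\|_\infty)^n(t-s)^{n/2}\|p(s)\|/\Gamma(1+n/2)$. The series therefore converges on bounded time intervals and is entire in $\eta$.

Put $f(t)=\mathbf 1_{t\ge s}e^{(t-s)(\Delta-m)}p(s)$. Its space-time norm satisfies $\|f\|_{+,m}^2=\|p(s)\|^2/(2m)$. For $t\ge s$, the Duhamel series gives
$$
e^{-m(t-s)}\eta\xi p=\sum_{n\ge1}F_n(m)f.
$$
For $m\ge(2A)^6$, estimate (B.7) yields
$$
\Big(\int_s^{s+1/m}\|\eta(r)\xi p(r)\|_{-,m}^2\,dr\Big)^{1/2}\lesssim m^{-1/6}\|p(s)\|.\tag{B.8}
$$

Now let $0<t-s\le(2A)^{-6}$. Divide $[s,t)$ into the intervals $I_j=[t-2/m_j,t-1/m_j)$, where $m_j=2^j/(t-s)$ and $j\ge1$. For $r\in I_j$,
$$
\|e^{(t-r)\Delta}\operatorname{div}v\|\lesssim m_j^{1/2}\|v\|_{-,m_j}.
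$$
Apply Duhamel's formula, then Cauchy–Schwarz and (B.8) on each $I_j$. We obtain
$$
\|p(t)-e^{(t-s)\Delta}p(s)\|\lesssim\sum_{j\ge1}m_j^{-1/6}\sup_{[s,t]}\|p\|\lesssim(t-s)^{1/6}\sup_{[s,t]}\|p\|.
$$
Hence $\|S^\eta_{s,t}\|\le2$ for $t-s\le t_0(d,K)$. By composition,
$$
\|S^\eta_{s,t}\|\lesssim1\quad\text{whenever }t-s\le1\text{ and }|\eta|\le2.\tag{B.9}
$$

### B.5 Completion of the proof

Let $\eta$ be a schedule, let $t-s\le1$, and put $\delta=\sup_{[s,t]}|\eta-1|$. Suppose $0<\delta<1$. The map $\zeta\mapsto S_{s,t}^{1+\zeta(\eta-1)/\delta}$ is holomorphic, and it is bounded on the unit disc by (B.9). The Schwarz lemma gives $\|S^\eta_{s,t}-S^1_{s,t}\|\lesssim\delta$. This is also true for $\delta=0$.

Under $S^1$, the norm $\|h\|$ decays at rate $C_P$. Since $\operatorname{osc}L\lesssim1$, both $p_\infty$ and $C_P$ are bounded above and below by positive constants depending only on $d$ and $K$. Therefore
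$$
\|h(t)\|\le\big(e^{-C_P(t-s)}+C\delta\big)\|h(s)\|+C\delta.\tag{B.10}
$$

For a general $1/3$-Hölder loss, apply (B.10) to its mollifications, each started from the same $p(s)\in L^2$. Mollification does not increase $K$. The Gibbs densities converge uniformly, and so the Poincaré constants converge. Lemma 2.1 and weak lower semicontinuity of the norm give (B.10) for $L$.

Fix $\theta<\theta_1<\theta_2<1$. Choose $\delta_1<1$ so small that $e^{-C_P}+C\delta_1\le e^{-\theta_2C_P}$ and $\theta_1/(1+\delta_1)\ge\theta$. If $|\eta-1|\le\delta_1$ after time $T$, iterating (B.10) over unit intervals gives
$$
\|h(t)\|\le Ce^{-\theta_1C_P(t-T)}\|h(T)\|+C\sup_{T\le s\le t}e^{-\theta_1C_P(t-s)}|\eta(s)-1|.
$$
Here the gap $\theta_2-\theta_1$ is used to sum the geometric series. A normalized interval of length $u$ has original length at most $\eta_\infty(1+\delta_1)u$. This proves the theorem with $\delta_0=\eta_\infty\delta_1$. ∎

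## C Proof of Lemma 2.3

**Cell problems.** Write $\eta(\tau)=1+\delta g(\tau)$ and $\mathcal H=\partial_\tau+\partial_y^2$. Let $\langle\cdot\rangle$ denote the average over a period in $(\tau,y)$. We solve
$$
\mathcal H\chi_1=\eta V',\qquad\mathcal H\chi_2=\eta V'\partial_y\chi_1,\qquad\mathcal H\chi_3=\eta V'\partial_y\chi_2+c_*,
$$
where $c_*=-\langle\eta V'\partial_y\chi_2\rangle$.

Each nonzero Fourier mode in $y$ gives an ordinary differential equation with a unique periodic solution. The zero mode is solvable when the right side has average zero. This holds for the first and third equations by construction, and for the second by (C.1) below. The solutions are trigonometric polynomials in $y$ whose coefficients are continuous and piecewise $C^1$ in $\tau$.

**The constant.** Let $K_j=j^2(j^2-\partial_\tau)^{-1}$ and $r_j=K_j\eta$. Then $\partial_y\chi_1=r_1\cos y+r_2\sin2y$, and
$$
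V'\partial_y\chi_1=\Big(r_1-\frac{r_2}2\Big)\cos y-\frac{r_1}2\sin2y+\Big(r_1+\frac{r_2}2\Big)\cos3y+r_2\sin4y.\tag{C.1}
$$
It follows that the coefficients of $\sin y$ and $\cos2y$ in $\partial_y\chi_2$ are $K_1[\eta(r_1-r_2/2)]$ and $\frac14K_2[\eta r_1]$. Since $V'=-\sin y+2\cos2y$,
$$
c_*=\tfrac14\big\langle\eta\,\{2K_1(\eta K_1\eta)-K_1(\eta K_2\eta)-K_2(\eta K_1\eta)\}\big\rangle.
$$

Expand this cubic polynomial in $\delta$. The constant term vanishes because $K_j1=1$. The linear and cubic terms vanish because $g(\tau+\pi)=-g(\tau)$. The quadratic coefficient of $\langle\eta K_i(\eta K_j\eta)\rangle$ is $\langle g(K_i+K_j+K_iK_j)g\rangle$. Hence
$$
c_*=\tfrac12\delta^2\big\langle g\,(K_1-K_2)(1+K_1)g\big\rangle.
$$
At frequency $n$, the symbol of $(K_1-K_2)(1+K_1)$ has real part
$$
\operatorname{Re}\frac{3in(2-in)}{(1-in)^2(4-in)}=-\frac{6n^2(7+2n^2)}{(1+n^2)^2(16+n^2)}.
$$
We have $|\hat g_n|^2=4/(\pi n)^2$ for odd $n$ and $\hat g_n=0$ for even $n$. Therefore $c_*=-\kappa\delta^2$.

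**Convergence.** Put $\chi(\tau,y;m)=m\chi_1+m^2\chi_2+m^3\chi_3$. The cell problems give
$$
\mathcal H\chi-m\eta V'(1+\partial_y\chi)=c_*m^3-m^4\eta V'\partial_y\chi_3.\tag{C.2}
$$
Let $m_i=k^{-1/3}a_i(w)$ and $\Phi_i(t,w)=w_i+k^{-1}\chi(k^2t,kw_i;m_i)$. Then $\Phi-w=O(k^{-4/3})$, $\partial_y\chi=O(k^{-1/3})$, and
$$
\begin{aligned}
\partial_j\Phi_i&=\mathbf 1_{i=j}(1+\partial_y\chi)+O(k^{-4/3}),\\
(\partial_t+\Delta)\Phi_i&=k\mathcal H\chi+O(k^{-1/3}),\\
\partial_jL_k&=km_jV'(kw_j)+\partial_jL_0+O(k^{-1/3}).
\end{aligned}
$$
All corrections vanish outside the support of $a$, and $\nabla L_0$ is bounded on that support. By Itô's formula and (C.2),
$$
d\Phi(t,W_k)=\big[c_*a^3(W_k)-\eta_k\nabla L_0(W_k)+O(k^{-1/3})\big]dt+\sqrt2\,\big[I+O(k^{-1/3})\big]dB,
$$
with deterministic bounds on the errors.

Subtract the equation for $X$. Apart from the initial difference, the errors above and terms bounded by $C\int_0^t|W_k-X|\,ds$, only
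$$
-\delta\int_0^tg(k^2s)\nabla L_0(X_s)\,ds
$$
remains. The function $g$ has a bounded primitive. Integration by parts and Itô's formula show that the supremum of this integral over $t\le T$ is $O(k^{-2})$ in $L^2(\mathbb P)$. Doob's and Gronwall's inequalities now give
$$
\mathbb E\sup_{t\le T}|W_k-X|^2\le C\big(\mathbb E|W_k(0)-X(0)|^2+k^{-2/3}\big).
$$
In the periodic case, $C$ does not depend on the starting point. ∎

## D Proof of Theorem 2.4

For a smooth vector field $b$ on $\mathbb T^d$, let $Q^b_t$ be the transition kernel of $dX=b(X)\,dt+\sqrt2\,dB$. By Gronwall's inequality, if $b'\to b$ uniformly, then $Q^{b'}_t(w,\cdot)\to Q^b_t(w,\cdot)$ in $\mathcal W$, uniformly in $w$ and locally uniformly in $t$.

**A generic loss can imitate every drift.** For $T\in\mathbb N$ and $\varepsilon\in(0,1/2]$, let $U(b,T,\varepsilon)$ be the set of $L\in\mathcal C^\omega$ for which some schedule on $[0,T]$ satisfies
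$$
|\eta-1|\le\varepsilon,\qquad\sup_w\sup_{t\le T}\mathcal W\big(P^{L,\eta}_{0,t}(w,\cdot),Q^b_t(w,\cdot)\big)<\varepsilon.\tag{D.1}
$$
This set is open by Lemma 2.1.

To see that it is dense, fix a smooth $L_0$ and take $\delta=\varepsilon$. By approximating componentwise cube roots, choose a smooth $a$ such that $-\nabla L_0-\kappa\delta^2a^3$ is as close to $b$ as needed in the uniform norm. Lemma 2.3 then gives $L_k\in U(b,T,\varepsilon)$ for all large $k$.

The increments of $L_k-L_0$ over a distance $r$ are at most $Ck^{-1/3}\min(1,kr)$. Concavity and monotonicity give $\min(1,kr)\le\omega(r)/\omega(1/k)$. Therefore
$$
\|L_k-L_0\|_\omega\le Ck^{-1/3}\big(1+1/\omega(1/k)\big).
$$
By the assumption on $\omega$, this tends to zero along a sequence of integers $k$. So $U(b,T,\varepsilon)$ is dense.

Intersect these sets over a countable, uniformly dense family of smooth fields $b$, all $T\in\mathbb N$, and all $\varepsilon=1/n$ with $n\ge2$. By Baire's theorem, the intersection is a dense $G_\delta$ set. By the continuity of $Q^b$ in $b$, each of its members lies in $U(b,T,\varepsilon)$ for every smooth $b$ and all $T,\varepsilon$. Fix such a loss $L$.

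**Choice of the schedule.** Choose smooth positive densities $\nu_n\to\nu$ weakly. By inserting convex combinations between consecutive terms, we may assume that $\|\nu_{n+1}-\nu_n\|_{L^1}\to0$.

Let $Q^n$ be the diffusion with drift $\nabla\log\nu_n$. It preserves $\nu_n$ and converges to $\nu_n$ uniformly in the starting point. There is also a constant $\Lambda_n\ge1$ such that
$$
\mathcal W(\mu Q^n_t,\mu'Q^n_t)\le\Lambda_n\mathcal W(\mu,\mu')\quad\text{for all }t\ge0\text{ and all laws }\mu,\mu'.
$$
For $t\le1$, this follows from Gronwall's inequality. For $t\ge1$, it follows from the smoothing bound $\|\nabla Q^n_1f\|_\infty\le C_n\operatorname{osc}f$.

Put $\varepsilon_n=1/(2n\Lambda_{n+1})$. Choose $T_n\in\mathbb N$ with $\sup_w\mathcal W(Q^n_{T_n}(w,\cdot),\nu_n)\le\varepsilon_n$. Stage $n$ has length $T_n$ and uses a schedule satisfying (D.1) for $b=\nabla\log\nu_n$, with tolerance at most
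$$
\min\Big\{\varepsilon_n,\ \eta_\infty^{-1}\rho\big(\tfrac32\eta_\infty(T_1+\dots+T_n)\big)\Big\}.
$$
The second entry ensures that $|\eta(t)-\eta_\infty|\le\rho(t)$ in the original variables.

At the end of stage $n$, the law is within $2\varepsilon_n$ of $\nu_n$, whatever the initial law. Throughout stage $n+1$, it follows that
$$
\mathcal W(p(t),\nu_{n+1})\le\varepsilon_{n+1}+2\Lambda_{n+1}\varepsilon_n+\operatorname{diam}(\mathbb T^d)\,\|\nu_n-\nu_{n+1}\|_{L^1}.
$$
The last term uses the invariance of $\nu_{n+1}$ and the $L^1$ contractivity of $Q^{n+1}$. The right side tends to zero, so $p(t)\to\nu$ weakly. ∎

## E Proof of Theorem 2.6

Let $x_j=(j,0,\dots,0)$. Let $O_n$ be the open set of continuous paths such that, for every $1\le j\le n$,
$$
|W(j)-x_j|<1,\qquad\sup_{j-1\le t\le j}|W(t)-x_j|<3.
$$
We construct losses $L^{(n)}$ and a schedule on $[0,n]$ for which $\mathbb P(O_n)>1-\varepsilon$. We start from $L^{(0)}=\eta_\infty|w|^2/2$, and each $L^{(n)}$ will be a smooth, compactly supported perturbation of it.

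Suppose the construction is complete up to $n$. Fix $\delta\in(0,1/2]$ with $\eta_\infty\delta\le\rho(\frac32\eta_\infty(n+1))$. For $\Lambda>0$, choose a smooth $a$ supported in the ball of radius $4$ about $x_{n+1}$ such that
$$
\big|-\nabla L^{(n)}(w)-\kappa\delta^2a^3(w)+\Lambda(w-x_{n+1})\big|\le1\quad\text{when }|w-x_{n+1}|\le3.
$$
Let $X$ follow the dynamics already constructed on $[0,n]$. On $[n,n+1]$, let it have drift $-\nabla L^{(n)}-\kappa\delta^2a^3$.

On the event $O_n$, we have $|X(n)-x_{n+1}|<2$. Until $X$ leaves the ball of radius $3$ about $x_{n+1}$,
$$
|X(t)-x_{n+1}|\le2e^{-\Lambda(t-n)}+\Lambda^{-1}+\sqrt2\,\Big|\int_n^te^{-\Lambda(t-s)}\,dB_s\Big|.
$$
The supremum of the last term over $[n,n+1]$ tends to zero in probability as $\Lambda\to\infty$. We can therefore fix $\Lambda$ and $a$ so that $\mathbb P(X\in O_{n+1})>1-\varepsilon$.

Now add the ripple of Lemma 2.3 to $L^{(n)}$, and extend the schedule by $1+\delta g(k^2(t-n))$ on $[n,n+1]$. On each earlier interval where $\eta$ is constant, apply Lemma 2.3 with zero oscillation, absorbing the constant $\eta$ into $L_0$ and $a$. On $[n,n+1]$, apply it with the chosen $\delta$. The resulting process converges to $X$ in mean square, uniformly on $[0,n+1]$.

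Since $O_{n+1}$ is open, its probability exceeds $1-\varepsilon$ for all large $k$. Take $k$ also so large that the ripple is bounded by $2^{-n-1}\varepsilon\eta_\infty$. This defines $L^{(n+1)}$.

Each compact set meets only finitely many ripples. Hence $L=\lim_nL^{(n)}$ is smooth, and $|L-L^{(0)}|\le\varepsilon\eta_\infty$. The probability of $O_n$ depends only on the loss in a bounded set, where $L=L^{(N)}$ for all large $N$. Therefore
$$
\mathbb P_L(O_n)=\mathbb P_{L^{(N)}}(O_n)\ge\mathbb P_{L^{(N)}}(O_N)>1-\varepsilon.
$$
So $\bigcap_nO_n$ has probability at least $1-\varepsilon$. On this event, the solution exists for all time and $|W(t)|\to\infty$. Undoing the normalization proves the theorem. ∎
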